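\documentclass[sort&compress,3p,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newdefinition{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ead}{\mathcal E^{\mathrm{ad}}}
\newcommand{\Efix}{\mathcal E^{\mathrm{fix}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Adaptive versus fixed observation times in testing the drift parameter of the fractional Ornstein--Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fractional Ornstein--Uhlenbeck process with known Hurst parameter $H$ and unknown drift parameter $\theta$ is observed at $n$ points of $[0,T]$. We test $\theta\ge0$ against $\theta<0$, and $\theta=0$ against $\theta\ne0$, at level $\alpha\le1/4$. We find the order of the best type II error exponent, both for adaptively chosen and for fixed observation times, when $n$ exceeds a constant multiple of $\log(1/\alpha)$ and $T$ exceeds an explicit product of powers of $n$ and $\log(1/\alpha)$. For $\theta<0$, adaptivity multiplies the exponent by a factor of order $(\log(1/\alpha))^{H(1-2H)}$ if $H<1/2$, and by a bounded factor if $H\ge1/2$. For $H\ge1/2$, fixed $\alpha$ and $1\ll n\ll T^{2-2H}$, we obtain the exact constants in the two-sided problem. For $H=1/2$ their ratio tends to $\pi^2$ as $\alpha\to0$.
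\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $B^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, that is, a continuous centered Gaussian process with $B^H_0=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. The \emph{fractional Ornstein--Uhlenbeck process} \cite{CKM} solves the Langevin equation
\begin{equation}\label{eq:sde}
X_t=x_0+\theta\int_0^tX_s\,ds+B^H_t,\quad t\ge0,
\end{equation}
and is given by
\begin{equation}\label{eq:sol}
X_t=x_0e^{\theta t}+B^H_t+\theta\int_0^te^{\theta(t-s)}B^H_s\,ds.
\end{equation}
We take $H$ and $x_0$ to be known and write $\P_\theta$ for the law of $X$.

Kukush, Mishura and Ralchenko \cite{KMR} showed that, for every $H$, the sign of $\theta$ can be tested consistently from the single value $X_T$. They test $\theta\le0$ against $\theta>0$, and $\theta\ge\theta_0$ against $\theta\le0$ for a given $\theta_0\in(0,1)$. Their theorems do not cover the problems
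\[
\text{(I)}\quad H_0\colon\theta\ge0,\quad H_1\colon\theta<0;
\qquad\qquad
\text{(II)}\quad H_0\colon\theta=0,\quad H_1\colon\theta\ne0,
\]
and they point out that (II) is beyond their method. Their result also raises a quantitative question. If one observation already gives a consistent test, how much can $n$ observations give, and when should they be made?

Other work on these hypotheses mostly assumes a continuous record. Moers \cite{Moers} and Tanaka \cite{Tanaka13,Tanaka15} constructed tests for $H\ge1/2$. Gapeev and K\"uchler \cite{GK} found rates of decay of the error probabilities of optimal tests for the classical Ornstein--Uhlenbeck process. Sharp large deviations of the drift estimator were obtained by Bercu, Coutin and Savy \cite{BCS11,BCS12}.

The choice of observation times has been studied extensively for linear problems, such as regression and integration \cite{SY,BC,Ritter}. In linear Gaussian problems with a given number of observations, adaptive choice brings no gain \cite{TWW}. Nor does it improve the error exponents in testing between two memoryless channels \cite{Hayashi}. We show that problems (I) and (II) behave differently.

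An \emph{adaptive $n$-point test} chooses times $t_1,\dots,t_n\in[0,T]$ one after another. Each $t_i$ is a measurable function of $X_{t_1},\dots,X_{t_{i-1}}$ and of a random element $U$ independent of $X$. The decision is a measurable function of $U$ and the observations. The set $\{t_1,\dots,t_n\}$ is the \emph{design}, and it is \emph{fixed} if the times are nonrandom. For an alternative $\theta$ and a level $\alpha$, put
\[
\Ead=-\log\inf\P_\theta(H_0\text{ is accepted}),
\]
where the infimum is over all adaptive $n$-point tests of level $\alpha$. Define $\Efix$ in the same way for fixed designs. The competing tests may depend on $\theta$ and may return to earlier times. The tests that we construct do neither.

Write $\theta^+=\max\{\theta,0\}$ and
\[
\Lambda=\log\frac1\alpha,\qquad
\gamma=\max\{1,(1-H)(1+2H)\},\qquad
L_n=n^{\gamma/(2-2H)}.
\]
Thus $\gamma=1$ for $H\ge1/2$, and $\gamma=1+H(1-2H)$ for $H<1/2$. Our main result, Theorem~\ref{th:main}, states that in both problems
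\[
\Ead\asymp\theta^+T+n^\gamma\Bigl(\frac T\Lambda\Bigr)^{2H},
\qquad
\Efix\asymp\theta^+T+\Lambda^{1-\gamma}n^\gamma\Bigl(\frac T\Lambda\Bigr)^{2H},
\]
uniformly in the range
\begin{equation}\label{eq:range}
\alpha\le\tfrac14,\qquad n\ge C_0\Lambda,\qquad T\ge\Lambda^{1+1/(2H)}L_n .
\end{equation}
Here $C_0$ and the implied constants depend only on $H,\theta,x_0$. Hence, for $\theta<0$, the gain from adaptivity is unbounded in this range if and only if $H<1/2$.

For $H\ge1/2$ we compute the gain in problem (II) exactly. If $\alpha$ is fixed and $1\ll n\ll T^{2-2H}$, then $\Ead$ is determined by a quantile of $\max_{[0,1]}|B^H|$, and $\Efix$ by the largest quantile of a weighted $L^2$-norm of $B^H$ (Theorem~\ref{th:sharp}). For $H=1/2$ the ratio of the two constants tends to $\pi^2$ as $\alpha\to0$ (Theorem~\ref{th:pi}). For $H<1/2$ we determine orders only.

The reason for the gain is as follows. Under a stable alternative, the average of $m$ observations spread over a window of length $L_m$ has variance $O(m^{-\gamma})$. A large average is therefore strong evidence for $H_0$. Under $H_0$, however, the path may happen to be near zero in a given window. A fixed design insures against this by dividing its observations among about $\Lambda$ windows. An adaptive test waits until the path is far from zero and spends almost all its observations there. This gives $\Lambda(n/\Lambda)^\gamma$ in the first case and $n^\gamma$ in the second. Most of the work lies in showing that no other design does better.

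Section~\ref{sec:tests} constructs the tests, and Section~\ref{sec:lower} proves the matching lower bounds for the error. Section~\ref{sec:sharp} treats exact constants. The Appendix contains estimates for the stationary process.

\section{Hypothesis testing from \texorpdfstring{$n$}{n} observations}\label{sec:tests}

\subsection{Test statistic}

Fix an alternative $\theta\ne0$ and put $a=|\theta|$. The letters $c,C$ denote positive constants depending only on $H,\theta,x_0$, and $C_\eps$ may also depend on $\eps$. For a finite signed measure $\mu$ we write $\mu(h)=\int h\,d\mu$ and $\hat\mu(\lambda)=\int e^{i\lambda t}\mu(dt)$.

Let $Y$ be the continuous centered stationary Gaussian process with spectral density
\[
f(\lambda)=\frac{c_H|\lambda|^{1-2H}}{a^2+\lambda^2},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
\]
Denote its covariance function by $r$, and set
\[
v=r(0)=\frac{\Gamma(2H+1)}{2a^{2H}},\qquad V(\mu)=\var\mu(Y)=\int_\R|\hat\mu|^2f\,d\lambda .
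\]
By \cite[Theorem~2.3]{CKM} for $H\ne1/2$, and trivially for $H=1/2$,
\begin{equation}\label{eq:decay}
|r(t)|\le C|t|^{2H-2}.
\end{equation}
Let $\tilde Y$ be an independent copy of $Y$, and let $S_t=a\int_0^t\tilde Y_s\,ds$. The next lemma expresses both hypotheses through the same process $Y$.

\begin{lemma}\label{l:rep}
$(i)$ Under $\P_\theta$, the process $X$ is distributed as $Y_t+e^{\theta t}(x_0-Y_0)$.

$(ii)$ The process $B=Y-Y_0+S$ is a fractional Brownian motion. Hence, under $\P_0$, the process $X$ is distributed as $x_0+Y-Y_0+S$.
\end{lemma}

\begin{proof}
$(i)$ Use the spectral representation $B^H_t=\int(e^{i\lambda t}-1)(i\lambda)^{-1}\zeta(d\lambda)$, where $\zeta$ has control measure $c_H|\lambda|^{1-2H}d\lambda$. The process $Y_t=\int e^{i\lambda t}(i\lambda-\theta)^{-1}\zeta(d\lambda)$ has spectral density $f$ and satisfies $Y_t=Y_0+\theta\int_0^tY_s\,ds+B^H_t$. Subtracting this from \eqref{eq:sde} gives $X_t-Y_t=e^{\theta t}(x_0-Y_0)$.

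$(ii)$ We have $\E(B_t-B_s)^2=\int|e^{i\lambda(t-s)}-1|^2(1+a^2/\lambda^2)f\,d\lambda$. This equals $|t-s|^{2H}$, because $(1+a^2/\lambda^2)f=c_H|\lambda|^{-1-2H}$.
\end{proof}

Our tests use the averages
\[
Z(s)=Z_{m,L}(s)=\frac1m\sum_{i=1}^mX_{s+iL/m}.
\]
The following lemma bounds their tails under the alternative.

\begin{lemma}\label{l:tail}
For $\eps,\delta\in(0,1/2]$ there is $C_1$, depending only on $\eps,\delta,H,\theta,x_0$, with the following property. Let $T\ge C_1$ and $k\le T$, and let $\mu_1,\dots,\mu_k$ be positive measures of mass at most $1$ on $[\delta T,(1-\delta)T]$. Suppose that the covariance matrix of $(\mu_j(Y))_{j\le k}$ has eigenvalues at most $\sigma^2$, where $\sigma\ge1/T$. Then for $z\ge C_1\sigma\sqrt k$,
\[
\P_\theta\Bigl(\sum_j\mu_j(X)^2\ge z^2,\ |X_T-x_0|\le T^2\Bigr)
\le\exp\Bigl\{-(1-\eps)\Bigl(\theta^+T+\frac{z^2}{2\sigma^2}\Bigr)\Bigr\}.
\]
For $\theta<0$ the condition on $X_T$ may be omitted.
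\end{lemma}

\begin{proof}
Put $t_*=0$ if $\theta<0$, and $t_*=T$ if $\theta>0$. By Lemma~\ref{l:rep}, $X_t=Y_t+e^{\theta(t-t_*)}(X_{t_*}-Y_{t_*})$. Hence
\[
(\mu_j(X))_j=W+\mathbf eX_{t_*},\qquad W=(\mu_j(Y))_j-\mathbf eY_{t_*},
\]
where $\mathbf e$ is a nonrandom vector with $|\mathbf e|\le\sqrt Te^{-a\delta T}$. The covariance matrix of $W$ has eigenvalues at most $\sigma_1^2$, where $\sigma_1=\sigma+|\mathbf e|\sqrt v=(1+o(1))\sigma$ as $T\to\infty$.

Condition on a value of $X_{t_*}$ with $|X_{t_*}-x_0|\le T^2$. For $\theta<0$ this is no restriction. Then $|\mathbf eX_{t_*}|\le\sigma$ for large $T$, and the covariance of $W$ can only decrease. For $\theta>0$ we have $\var X_T\ge v(e^{\theta T}-1)^2$ and $\E X_T=x_0e^{\theta T}$. So the conditional mean of $W$ has norm at most
\[
\sigma_1|X_T-\E X_T|/\sqrt{\var X_T}\le C\sigma_1 .
\]
For $\theta<0$ it is zero. By Gaussian concentration, the conditional probability of $\sum_j\mu_j(X)^2\ge z^2$ is at most
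\[
\exp\Bigl\{-\frac12\Bigl(\frac{z-\sigma}{\sigma_1}-C-\sqrt k\Bigr)^2\Bigr\}\le\exp\Bigl\{-(1-\eps)\frac{z^2}{2\sigma^2}\Bigr\}
\]
if $C_1$ is large. Finally, for $\theta>0$ we have $\P_\theta(|X_T-x_0|\le T^2)\le CT^2e^{-\theta T}\le e^{-(1-\eps)\theta T}$.
\end{proof}

\subsection{Testing the hypotheses \texorpdfstring{$H_0\colon\theta\ge0$ and $H_0\colon\theta=0$}{H0: theta>=0 and H0: theta=0}}

Put
\[
k=\lceil\Lambda\rceil+2,\qquad d=\frac T{3k},\qquad b=c_1d^H,\qquad s_j=\frac T3+(j-1)d,\quad 1\le j\le k.
\]
The constant $c_1$ and the constant $c_2$ below depend only on $H$. They are chosen in the proof of Theorem~\ref{th:tests}. In problem (I) we use one of the following tests.

\begin{algorithm}[adaptive times]\label{alg:ad}
Let $m=n-k-1$ and $L=c_2L_m$.
\begin{enumerate}
\item Observe $X_{s_1},X_{s_2},\dots$ until the first $j$ with $|X_{s_j}|>2b$. If there is no such $j\le k$, reject $H_0$.
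\item For this $j$, compute $Z_{m,L}(s_j)$.
\item Accept $H_0$ if $|Z_{m,L}(s_j)|>b$, and reject it otherwise.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[fixed times]\label{alg:fix}
Let $m=\lfloor(n-1)/k\rfloor$ and $L=c_2L_m$.
\begin{enumerate}
\item Compute $Z_{m,L}(s_j)$ for all $j\le k$.
\item Accept $H_0$ if $\sum_jZ_{m,L}(s_j)^2>kb^2$, and reject it otherwise.
\end{enumerate}
\end{algorithm}

In problem (II) we also observe $X_T$, and in addition we reject $H_0$ whenever $|X_T-x_0|>T^2$. In all cases at most $n$ observations are made.

\begin{theorem}\label{th:tests}
If \eqref{eq:range} holds with $C_0=16$, both algorithms have level $\alpha$ in both problems. For each alternative $\theta$, if \eqref{eq:range} holds with a sufficiently large $C_0$, their type II error probabilities are at most
\[
\exp\bigl\{-c\bigl(\theta^+T+n^\gamma(T/\Lambda)^{2H}\bigr)\bigr\}
\quad\text{and}\quad
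\exp\bigl\{-c\bigl(\theta^+T+\Lambda^{1-\gamma}n^\gamma(T/\Lambda)^{2H}\bigr)\bigr\},
\]
respectively.
\end{theorem}

\begin{proof}
Condition \eqref{eq:range} gives $k\le4\Lambda\le T$ and $d\ge\Lambda^{1/(2H)}L_n/12$. We take $c_2\le1/24$, so that $L\le d/2$.

\emph{Level.} Let the true drift parameter be $\vartheta\ge0$. In the moving average representation of $B^H_t$ through a Wiener process \cite{MVN}, the kernel at a point $u>0$ is a positive multiple of $(t-u)^{H-1/2}\mathbf 1_{u<t}$. By \eqref{eq:sol}, the kernel of $X_t$ is at least as large there. Therefore
\[
\var(X_{s_j}\mid X_{s_1},\dots,X_{s_{j-1}})\ge c'd^{2H},\qquad c'=c'(H)>0,
\]
and the density of $(X_{s_j})_{j\le k}$ is at most $(2\pi c'd^{2H})^{-k/2}$. A ball of radius $2b\sqrt k$ in $\R^k$ has volume at most $(8\pi eb^2)^{k/2}$. So for small $c_1$,
\begin{equation}\label{eq:lev1}
\P_\vartheta\Bigl(\sum_jX_{s_j}^2\le4kb^2\Bigr)\le(4ec_1^2/c')^{k/2}\le e^{-k}\le\alpha/3 .
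\end{equation}

By \eqref{eq:sol}, restarted at time $s$, the variable $X_{s+u}-e^{\vartheta u}X_s$ is centered normal with standard deviation at most $u^He^{\vartheta u}$. Hence $Z(s_j)=\kappa(X_{s_j}+\eta_j)$, where $\kappa=m^{-1}\sum_ie^{\vartheta iL/m}\ge1$ and $\eta_j$ is centered normal with variance at most $L^{2H}$. For small $c_2$,
\[
b^2/L^{2H}\ge c_1^2(12c_2)^{-2H}\Lambda\ge10\Lambda,
\]
and so
\begin{equation}\label{eq:lev2}
\P_\vartheta\bigl(\max_j|\eta_j|>b\bigr)\le2ke^{-5\Lambda}\le\alpha/3 .
\end{equation}
Outside the events in \eqref{eq:lev1} and \eqref{eq:lev2}, both algorithms accept $H_0$. In problem (II) the additional rejection probability under $\P_0$ is at most $2e^{-T^2/2}\le\alpha/3$.

\emph{Type II error.} By Lemma~\ref{l:burst}, each average has variance at most $Cm^{-\gamma}$ when computed for $Y$. We apply Lemma~\ref{l:tail} with $\eps=1/2$ and $\delta=1/3$. Note that $m^{-\gamma}\ge n^{-\gamma}=L_n^{2H-2}\ge T^{-2}$ and $b\ge c$, and that $m$ and $T$ are large when $C_0$ is large.

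In Algorithm~\ref{alg:ad} we have $m\ge n/2$. Apply the lemma to each of the $k$ possible averages separately, with $z=b$ and $\sigma^2=Cn^{-\gamma}$, and add the bounds. The resulting factor $k\le n$ is absorbed in the exponent.

In Algorithm~\ref{alg:fix} we have $n/(2k)\le m\le n/k$. Different windows are at least $d/2$ apart. By \eqref{eq:decay}, the covariance of the corresponding averages of $Y$ is at most $Cd^{2H-2}\le Cn^{-\gamma}$ in absolute value. The eigenvalues of their covariance matrix are thus at most
\[
C(m^{-\gamma}+kn^{-\gamma})\le C(k/n)^\gamma=:\sigma^2 .
\]
With $z=b\sqrt k$ we get $z^2/\sigma^2\asymp\Lambda^{1-\gamma}n^\gamma(T/\Lambda)^{2H}$.
\end{proof}

\section{Lower bounds for the type II error probability}\label{sec:lower}

In this section we use the level constraint only at $\theta=0$. The bounds therefore hold in both problems. For a finite set $D\subset\R$ and a function $h$ on $D$, define the Euclidean norm
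\[
\|h\|_D=\sup\{\mu(h):\ \mu\text{ is a signed measure on }D,\ V(\mu)\le1\}.
\]
Sup-norms are taken over $[0,T]$ unless another set is indicated. By Lemma~\ref{l:crude},
\begin{equation}\label{eq:crude}
\|h\|_D\le C|D|^{\gamma/2}\bigl(\|h\|_\infty+\|h'\|_\infty\bigr)
\end{equation}
for all finite $D\subset[0,T]$ and all Lipschitz functions $h$.

\subsection{Reduction to a small ball probability}

We start with a standard change of measure, written for adaptive designs.

\begin{lemma}\label{l:shift}
Let $G$ be a continuous centered Gaussian process on $[0,T]$, and let $g,h$ be continuous functions. Let $p_0$ and $p_1$ be the acceptance probabilities of an adaptive test applied to $G+g+h$ and to $G+g$, respectively. Suppose that $\mu(h)^2\le A^2\var\mu(G)$ for every signed measure $\mu$ on every design that the test can produce. Then for $\eps>0$,
\[
p_1\ge p_0^{1+1/\eps}e^{-(1+\eps)A^2/2}.
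\]
\end{lemma}

\begin{proof}
For nonrandom $t_1,\dots,t_i$, let $\mu_i$ be a measure on these points such that $\mu_i(G)$ is $G_{t_i}$ minus its best linear predictor from $G_{t_1},\dots,G_{t_{i-1}}$. Put $\sigma_i^2=\var\mu_i(G)$.

Given $U$, each time is a function of the earlier observations. By induction, the conditional law of the observed path $x$ given $U$ and the first $i-1$ observations is the same as for nonrandom times. Thus $\mu_i(x)$ is conditionally normal, with variance $\sigma_i^2$ and mean $\mu_i(g+h)$ or $\mu_i(g)$. If $\sigma_i=0$, then $\mu_i(h)=0$ and the two conditional laws coincide. We omit such steps. The likelihood ratio of the data is then
\[
\mathcal L=\exp\sum_i\Bigl(d_i\eta_i-\frac{d_i^2}2\Bigr),\qquad d_i=\frac{\mu_i(h)}{\sigma_i},\quad\eta_i=\frac{\mu_i(x-g)}{\sigma_i}.
\]

For each possible design, the measure $\mu=\sum_id_i\mu_i/\sigma_i$ satisfies $\mu(h)=\var\mu(G)=\sum_id_i^2$. Hence $\sum_id_i^2\le A^2$ always. When $x=G+g$, the $d_i$ are predictable and the $\eta_i$ are conditionally standard normal, so $\E\mathcal L^{1+\eps}\le e^{\eps(1+\eps)A^2/2}$. H\"older's inequality gives $p_0\le e^{\eps A^2/2}p_1^{\eps/(1+\eps)}$.
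\end{proof}

\begin{lemma}\label{l:red}
Consider an $n$-point test of level $\alpha$, and let $\eps\in(0,1]$. Let $F$ be a measurable set of paths with $\P(S\in F)\ge(1+\eps)\alpha$. Suppose that $\|s\|_{D\cup\{0\}}\le A$ for all $s\in F$ and all designs $D$ that the test can produce. Then
\[
-\log\P_\theta(H_0\text{ is accepted})\le\theta^+T+\frac{1+\eps}2\bigl(A+C_\eps n^{\gamma/2}\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\rho=r/v$ and $G=Y-\rho Y_0$. Then $G$, $Y_0$ and $S$ are independent. Choose $R$, independent of $n,T,\alpha$, such that $(1+\eps)\P(|Y_0|\le R)\ge1+\eps/2$. The event $\{S\in F,\ |Y_0|\le R\}$ has probability at least $(1+\eps/2)\alpha$. The rejection probability under $\P_0$ is at most $\alpha$. By Lemma~\ref{l:rep}$(ii)$, there are therefore $s\in F$ with $s(0)=0$ and $y\in[-R,R]$ such that the test accepts the process
\[
G+y\rho+x_0-y+s
\]
with probability at least $1-(1+\eps/2)^{-1}\ge\eps/3$.

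Under $\P_\theta$, given $Y_0=y'$, the observed process is $G+y'\rho+e^{\theta t}(x_0-y')$. Let $|y'-x_0|\le e^{-\theta^+T}$. The two means differ by
\[
h(t)=s(t)+(x_0-y)+(y-y')\rho(t)-e^{\theta t}(x_0-y'),\qquad h(0)=0 .
\]
We have $\|\rho\|_{D\cup\{0\}}\le v^{-1/2}$, because $v\mu(\rho)=\E[\mu(Y)Y_0]$. The second and fourth terms of $h$ are bounded by $C_\eps$ on $[0,T]$, together with their derivatives. So \eqref{eq:crude} gives $\|h\|_{D\cup\{0\}}\le A+C_\eps n^{\gamma/2}$.

For a measure $\mu$ on $D$, put $\mu'=\mu-\mu(\rho)\delta_0$. Then $\mu(G)=\mu'(Y)$ and $\mu(h)=\mu'(h)$. Thus Lemma~\ref{l:shift} applies, and the conditional acceptance probability given $Y_0=y'$ is at least
\[
(\eps/3)^{1+1/\eps}\exp\bigl\{-\tfrac{1+\eps}2(A+C_\eps n^{\gamma/2})^2\bigr\}.
\]
Integrate over $y'$, using $\P(|Y_0-x_0|\le e^{-\theta^+T})\ge ce^{-\theta^+T}$, and enlarge $C_\eps$.
\end{proof}

\subsection{Adaptive observation times}

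For an adaptive test, one set $F$ must serve all designs. By \eqref{eq:crude}, a ball in the Lipschitz norm will do.

\begin{lemma}\label{l:ball-ad}
If $\alpha\le1/4$ and $T\ge\Lambda$, then
$\P\bigl(\|S\|_\infty+\|S'\|_\infty\le C(T/\Lambda)^H\bigr)\ge2\alpha$.
\end{lemma}

\begin{proof}
By the proof of Lemma~\ref{l:rep}$(i)$ with drift parameter $-a$, we may write $\tilde Y=\tilde Y_0-S+\tilde B$, where $\tilde B$ is a fractional Brownian motion. Then
\[
S'=a(\tilde Y_0+\tilde B-S),\qquad S_t=a\int_0^te^{-a(t-u)}(\tilde Y_0+\tilde B_u)\,du .
\]
Hence $\|S\|_\infty+\|S'\|_\infty\le C(|\tilde Y_0|+\|\tilde B\|_\infty)$.

We have $\P(\max_{[0,1]}|B^H|\le y)\ge\exp(-Cy^{-1/H})$ for all $y>0$. For small $y$ this is the estimate of \cite{MR}, and for large $y$ it follows from the Gaussian tail bound. Take $x=C_2(T/\Lambda)^H\ge C_2$ with $C_2$ large. \v Sid\'ak's inequality \cite{Sidak} and self-similarity give
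\[
\P\bigl(|\tilde Y_0|\le x,\ \|\tilde B\|_\infty\le x\bigr)\ge\P(|\tilde Y_0|\le x)\,\P(\|\tilde B\|_\infty\le x)\ge\tfrac34\alpha^{1/4}\ge2\alpha.\qedhere
\]
\end{proof}

\subsection{Fixed observation times}

For a fixed design, the set $F$ may depend on the design. When $H<1/2$ this saves a factor $\Lambda^{\gamma-1}$. We obtain the small ball estimate from finite-dimensional approximations, following a method of Li and Linde \cite{LL}. The essential point is that the approximation error is bounded uniformly over all designs.

\begin{lemma}\label{l:ball-fix}
Let $H<1/2$, $\alpha\le1/4$ and $\Lambda\le\min\{n,T\}$. For every $D\subset[0,T]$ with $|D|\le n+1$,
\[
\P\bigl(\|S\|_D^2\le C\Lambda^{1-\gamma}n^\gamma(T/\Lambda)^{2H}\bigr)\ge2\alpha .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the covariance eigenvalues of the Gaussian vector $S|_D$ in $(\R^D,\|\cdot\|_D)$, continued by zeros. Then $\|S\|_D^2$ is distributed as $\sum_j\lambda_jN_j^2$, with independent standard normal $N_j$. Put $\Xi=n^\gamma T^{2H}$ and $p=\gamma+2H$. For $\tau\ge1$,
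\begin{equation}\label{eq:mom}
\E\max_{[0,\tau]}S^2+\E\max_{[0,\tau]}(S')^2\le C\tau^{2H}.
\end{equation}
Indeed, $S=\E(B\mid S)$ in Lemma~\ref{l:rep}$(ii)$, so Jensen's inequality bounds the first term. The second term is at most $a^2\bigl(\lceil\tau\rceil\,\E\max_{[0,1]}|Y|^{1/H}\bigr)^{2H}$. In particular, \eqref{eq:crude} gives $\sum_j\lambda_j\le C\Xi$.

\emph{Step 1.} We prove that
\begin{equation}\label{eq:eig}
\sum_{j>4k}\lambda_j\le C\Xi k^{1-p},\qquad1\le k\le\min\{n,T\}.
\end{equation}
Let $m=\lceil(n+1)/k\rceil\le3n/k$ and $\delta=m^{H-1/2}$. Cut $[0,T]$ at the points $jT/k$ and at every $m$th point of $D$. This gives at most $2k$ intervals $J$. Each has length at most $T/k$ and has fewer than $m$ points of $D$ in its interior $J^\circ$.

Let $\bar S$ be the piecewise linear interpolant of $S$ at the endpoints of these intervals. Put $g=S-\bar S$ and $K_J=\sup_J|g|+\sup_{J^\circ}|g'|$. Let $\varphi_J$ be the symmetric tent function on $J$ with integral $1$. Define
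\[
u_J=g\cdot\bigl(1-\dist(\cdot,D\cap J^\circ)/\delta\bigr)_+\mathbf 1_J,\qquad
I_J=\int u_J,\qquad w_J=u_J-I_J\varphi_J,
\]
with $u_J=0$ if $D\cap J^\circ$ is empty. These functions are Lipschitz on $\R$, since $g$ vanishes at the endpoints of $J$. On $D$ we have
\[
S=\sum_Jw_J+\Bigl(\bar S+\sum_JI_J\varphi_J\Bigr).
\]
The term in parentheses lies in a nonrandom space of dimension at most $4k$. Therefore
\begin{equation}\label{eq:rank}
\sum_{j>4k}\lambda_j\le\E\Bigl\|\sum_Jw_J\Bigr\|_D^2 .
\end{equation}

We use the seminorm $[\,\cdot\,]$ defined in Section~\ref{ss:norm}. Estimate \eqref{eq:block} gives $[u_J]^2+[u_J']^2\le CK_J^2m^\gamma$. By scaling, $[\varphi_J]^2=C|J|^{-2H}$ and $[\varphi_J']^2=C|J|^{-2-2H}$. Also $|I_J|\le K_J\min\{2m\delta,|J|,|J|^2\}$. Hence
\[
I_J^2[\varphi_J]^2\le CK_J^2(m\delta)^{2-2H}=CK_J^2m^\gamma,\qquad I_J^2[\varphi_J']^2\le CK_J^2,
\]
and so $[w_J]^2+[w_J']^2\le CK_J^2m^\gamma$.

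For a compactly supported Lipschitz function $\psi$ we have
\[
[\psi']^2=C\iint\frac{(\psi(s)-\psi(t))^2}{|s-t|^{2+2H}}\,ds\,dt .
\]
If each $\psi_J$ is such a function supported in $J$, then for given $s,t$ at most two of the differences $\psi_J(s)-\psi_J(t)$ are nonzero. Thus $[\sum_J\psi_J']^2\le2\sum_J[\psi_J']^2$. Apply this to $\psi_J=w_J$ and to the primitive of $w_J$, which is supported in $J$ because $\int w_J=0$. With \eqref{eq:dual} we obtain
\[
\Bigl\|\sum_Jw_J\Bigr\|_D^2\le Cm^\gamma\sum_JK_J^2 .
\]
Since $S$ has stationary increments, \eqref{eq:mom} gives $\E K_J^2\le C(T/k)^{2H}$. Now \eqref{eq:eig} follows from \eqref{eq:rank}.

\emph{Step 2.} Let $1\le k\le\min\{n,T\}$. For $8\le j\le4k$ and $i=\lfloor j/8\rfloor$, \eqref{eq:eig} gives $4i\lambda_j\le C\Xi i^{1-p}$. Together with $\lambda_1\le C\Xi$, this shows that $\lambda_j\le C\Xi j^{-p}$ for all $j\le4k$.

Suppose that $N_j^2\le(j/(4k))^p$ for all $j\le4k$, and that $\sum_{j>4k}\lambda_jN_j^2$ is at most twice its mean. Then $\sum_j\lambda_jN_j^2\le C\Xi k^{1-p}$. The probability of this event is at least
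\[
\frac12\prod_{j\le4k}\frac12\Bigl(\frac j{4k}\Bigr)^{p/2}\ge e^{-C_3k},\qquad C_3\ge1 .
\]
If $\Lambda\ge2C_3$, take $k=\lfloor\Lambda/(2C_3)\rfloor$, so that $e^{-C_3k}\ge\sqrt\alpha\ge2\alpha$. If $\Lambda<2C_3$, Markov's inequality gives $\P(\|S\|_D^2\le C\Xi)\ge1/2\ge2\alpha$. In both cases the bound on $\|S\|_D^2$ is at most $C\Xi\Lambda^{1-p}$, as required.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $H\in(0,1)$ and $x_0\in\R$. Consider problem \textup{(I)} with an alternative $\theta<0$, or problem \textup{(II)} with an alternative $\theta\ne0$. There is $C_0$ such that, under \eqref{eq:range},
\[
\Ead\asymp\theta^+T+n^\gamma\Bigl(\frac T\Lambda\Bigr)^{2H},
\qquad
\Efix\asymp\theta^+T+\Lambda^{1-\gamma}n^\gamma\Bigl(\frac T\Lambda\Bigr)^{2H}.
\]
The constant $C_0$ and the implied constants depend only on $H,\theta,x_0$. Algorithms~\ref{alg:ad} and~\ref{alg:fix} attain these orders.
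\end{theorem}

\begin{proof}
Theorem~\ref{th:tests} bounds the exponents from below. For the opposite bounds, apply Lemma~\ref{l:red} with $\eps=1$.

For an adaptive test, Lemma~\ref{l:ball-ad} and \eqref{eq:crude} allow $A^2=Cn^\gamma(T/\Lambda)^{2H}$. This also settles fixed designs when $H\ge1/2$, since then $\gamma=1$.

For $H<1/2$ and a fixed design $D$, Lemma~\ref{l:ball-fix} applied to $D\cup\{0\}$ allows $A^2=C\Lambda^{1-\gamma}n^\gamma(T/\Lambda)^{2H}$.

In both cases $n^\gamma\le CA^2$, because $(T/\Lambda)^{2H}\ge\Lambda\ge\Lambda^{\gamma-1}$.
\end{proof}

\begin{remark}
For $H<1/2$ and $\theta<0$, the theorem gives $\Ead/\Efix\asymp\Lambda^{H(1-2H)}$. This can be a power of $T$. For example, let $H=1/4$, $\alpha=\exp(-T^{1/4})$ and $n=\lfloor T^{1/3}\rfloor$. Then \eqref{eq:range} holds for large $T$, and $\Ead\asymp T^{3/4}$, whereas $\Efix\asymp T^{23/32}$.
\end{remark}

\begin{remark}
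For fixed $\alpha$, the range \eqref{eq:range} ends at $n^\gamma\asymp T^{2-2H}$, where both exponents have order $T^2$. Even a continuous record gives no larger order. Indeed, by the Girsanov formula for this model \cite{KB,TV}, the Kullback--Leibler divergence $\E_0\log(d\P_0/d\P_\theta)$ on $[0,T]$ equals $\frac{\theta^2}2\int_0^T\E_0q_t^2\,dt$. Here $q_t$ is a constant times $t^{H-1/2}$ times the Riemann--Liouville integral of order $1/2-H$ (a derivative if $H>1/2$) of $s^{1/2-H}X_s$. By self-similarity, $\E_0q_t^2\le C(t+t^{1-2H})$, so the divergence is $O(T^2)$. For any test of level $\alpha$ with type II error probability $\beta$, the divergence is at least $(1-\alpha)\log(1/\beta)-\log2$.
\end{remark}

\section{Exact constants for \texorpdfstring{$H\ge1/2$}{H>=1/2}}\label{sec:sharp}

\subsection{The two error exponents}

Let $q_\alpha(\xi)=\inf\{x:\P(\xi\le x)\ge\alpha\}$, and put
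\[
M_\alpha=q_\alpha\Bigl(\max_{[0,1]}(B^H)^2\Bigr),\qquad
Q_\alpha=\sup_\nu q_\alpha\Bigl(\int(B^H)^2d\nu\Bigr),
\]
where $\nu$ runs over the probability measures on $[0,1]$. Clearly $0<Q_\alpha\le M_\alpha$.

Each variable $\xi$ appearing here is the square of a continuous seminorm of $B^H$, and the support of the law of $B^H$ is a linear space. So either $\xi=0$ a.\,s., or its distribution function is strictly increasing on $(0,\infty)$. In both cases
\begin{equation}\label{eq:quant}
\P(\xi<x)>\alpha\quad\text{for }x>q_\alpha(\xi).
\end{equation}

\begin{theorem}\label{th:sharp}
Let $H\in[1/2,1)$, $\alpha\in(0,1)$ and $\theta\ne0$ be fixed. Let $n,T\to\infty$ with $n=o(T^{2-2H})$. Then in problem \textup{(II)},
\[
\Ead\sim\frac{M_\alpha}{\Gamma(2H+1)}\,n|\theta T|^{2H},
\qquad
\Efix\sim\frac{Q_\alpha}{\Gamma(2H+1)}\,n|\theta T|^{2H}.
\]
\end{theorem}

\begin{proof}
The right-hand sides are $M_\alpha nT^{2H}/(2v)$ and $Q_\alpha nT^{2H}/(2v)$. Note that $\theta^+T=o(nT^{2H})$.

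\emph{Upper bounds for the exponents.} All moments of $\max_{[0,1]}|Y|$ are finite. By stationarity, $\|S'\|_\infty+\|S-B\|_\infty=o_{\P}(T^{H/2})$, where $B$ is the fractional Brownian motion of Lemma~\ref{l:rep}$(ii)$. By Lemma~\ref{l:sharp}, the conditions
\begin{equation}\label{eq:good}
\sum_{t\in D}S_t^2\le xnT^{2H},\qquad\|S'\|_\infty\le T^{H/2}
\end{equation}
imply $\|S\|^2_{D\cup\{0\}}\le(1+o(1))xnT^{2H}/v$, uniformly over $|D|\le n$.

Let $x>M_\alpha$. By self-similarity and \eqref{eq:quant}, the probability that \eqref{eq:good} holds for all such $D$ at once has lower limit greater than $\alpha$. Thus Lemma~\ref{l:red} applies with every sufficiently small $\eps$. It gives $\limsup\Ead/(nT^{2H})\le x/(2v)$.

Now let $x>Q_\alpha$, and take any sequence of tests with fixed designs $D$. We may assume that $|D|=n$. Passing to a subsequence, we may also assume that the measures $n^{-1}\sum_{t\in D}\delta_{t/T}$ converge weakly to some $\nu$. Then $n^{-1}T^{-2H}\sum_{t\in D}S_t^2$ converges in law to $\int(B^H)^2d\nu$. By \eqref{eq:quant}, the probability of \eqref{eq:good} again has lower limit greater than $\alpha$. Lemma~\ref{l:red} gives $\limsup\Efix/(nT^{2H})\le x/(2v)$.

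\emph{Lower bounds for the exponents.} Since $L_n=o(T)$, we can choose $L$ with $L_n=o(L)$ and $L=o(T)$. Under $\P_0$ we have $Z_{m,L}(s)-X_s=o_{\P}(T^H)$ for nonrandom $s$. By Lemma~\ref{l:burst}, the corresponding average of $Y$ has variance at most $v/m+o(1/n)$. Both tests below also reject $H_0$ if $|X_T-x_0|>T^2$, an event whose $\P_0$-probability tends to zero.

Let $0<x<x'<M_\alpha$. Choose $0<u_1<\dots<u_k<1$ with $\P(\max_j(B^H_{u_j})^2\le x')<\alpha$. Observe $X_{u_jT}$ until the first $j$ with $X_{u_jT}^2>x'T^{2H}$. Accept $H_0$ if such a $j$ exists and $Z_{n-k-1,L}(u_jT)^2>xT^{2H}$. This test has level $\alpha$ for large $T$. Lemma~\ref{l:tail}, applied for each $j$ with $\sigma^2=(1+o(1))v/n$, gives $\liminf\Ead/(nT^{2H})\ge x/(2v)$.

Let $0<x<Q_\alpha$. Choose $\nu$ with $\P(\int(B^H)^2d\nu\le x)<\alpha$. By weak approximation we may take $\nu=\sum_{j\le k}p_j\delta_{u_j}$ with $p_j>0$ and distinct $u_j\in(0,1)$. Put $m_j=\lfloor p_j(n-1)\rfloor$, and accept $H_0$ if
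\[
\sum_jp_jZ_{m_j,L}(u_jT)^2>xT^{2H}.
\]
This test has a fixed design and has level $\alpha$ for large $T$. By \eqref{eq:decay}, the covariances between different averages of $Y$ are $O(T^{2H-2})=o(1/n)$. So Lemma~\ref{l:tail} applies to the averages multiplied by $\sqrt{p_j}$, with $\sigma^2=(1+o(1))v/n$. It gives $\liminf\Efix/(nT^{2H})\ge x/(2v)$.
\end{proof}

\subsection{The classical Ornstein--Uhlenbeck process}

Both exponents in Theorem~\ref{th:sharp} are linear in $n$. Hence $M_\alpha/Q_\alpha$ is the asymptotic factor by which adaptivity reduces the number of observations needed for a given exponent.

\begin{theorem}\label{th:pi}
If $H=1/2$, then $M_\alpha/Q_\alpha\to\pi^2$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Write $W=B^{1/2}$. The classical small ball estimates (see \cite{LS}) state that, as $x\to0$,
\[
\log\P\Bigl(\max_{[0,1]}W^2\le x\Bigr)\sim-\frac{\pi^2}{8x},\qquad
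\log\P\Bigl(\int_0^1W_t^2\,dt\le x\Bigr)\sim-\frac1{8x}.
\]
Hence $M_\alpha\sim\pi^2/(8\Lambda)$ and $Q_\alpha\ge(1+o(1))/(8\Lambda)$. It remains to bound $Q_\alpha$ from above, which requires an estimate uniform in $\nu$.

Let $\P^\lambda$ be the law on $C[0,1]$ of the Ornstein--Uhlenbeck process with drift parameter $-\lambda<0$, started at $0$. Keep the letter $W$ for the coordinate process. By the Girsanov and It\^o formulas,
\[
\log\frac{d\P^\lambda}{d\P}=\frac\lambda2-\frac\lambda2W_1^2-\frac{\lambda^2}2\int_0^1W_t^2\,dt .
\]
By scaling and the ergodic theorem, $\lambda\int_0^1W_t^2\,dt\to1/2$ in $\P^\lambda$-probability as $\lambda\to\infty$. So for $\eps\in(0,1)$, the logarithm above is at most $(1+\eps)\lambda/4$ with $\P^\lambda$-probability tending to $1$.

Since $\E^\lambda W_t^2\le1/(2\lambda)$ for every $t$, Markov's inequality gives $\P^\lambda\bigl(\int W^2d\nu\le(1+\eps)/(2\lambda)\bigr)\ge\eps/2$ for every $\nu$. Consequently, for large $\lambda$ and all $\nu$,
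\[
\P\Bigl(\int W^2d\nu\le\frac{1+\eps}{2\lambda}\Bigr)\ge\frac\eps4e^{-(1+\eps)\lambda/4}.
\]
With $\lambda=4\Lambda/(1+2\eps)$, the right-hand side exceeds $\alpha$ for small $\alpha$. Thus $Q_\alpha\le(1+\eps)(1+2\eps)/(8\Lambda)$.
\end{proof}

\section{Appendix}

\subsection{Variance of an average of the stationary process}

If $H\ge1/2$, the function $x\mapsto x^{1/2-H}(a^2+x)^{-1}$ is completely monotone and vanishes at infinity. By Bernstein's theorem,
\begin{equation}\label{eq:mix}
f(\lambda)=\int_{(0,\infty)}e^{-s\lambda^2}\,\Pi(ds)
\end{equation}
for a positive measure $\Pi$. In particular, $r$ is then nonnegative and decreasing on $[0,\infty)$.

\begin{lemma}\label{l:burst}
Let $\mu=m^{-1}\sum_{i=1}^m\delta_{s+iL/m}$. Then
\[
V(\mu)\le
\begin{cases}
v/m+a^{-2}L^{2H-2},&H\ge1/2,\\
C\bigl(L^{2H-2}+L^{2H}m^{-1-2H}\bigr),&H<1/2.
\end{cases}
\]
In particular, $V(\mu)\le Cm^{-\gamma}$ if $L=c_2L_m$.
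\end{lemma}

\begin{proof}
Let $H\ge1/2$. The function $(1-t/L)r(t)$ decreases on $[0,L]$, so
\[
V(\mu)=\frac vm+\frac2m\sum_{i=1}^{m-1}\Bigl(1-\frac im\Bigr)r\Bigl(\frac{iL}m\Bigr)
\le\frac vm+\frac2L\int_0^L\Bigl(1-\frac tL\Bigr)r(t)\,dt=\frac vm+\frac{\var S_L}{a^2L^2}.
\]
By Lemma~\ref{l:rep}$(ii)$, $\var S_L\le L^{2H}$.

Let $H<1/2$. The function $|\hat\mu|^2$ has period $2\pi m/L$, and its integral over a period is $2\pi/L$. On the central period $|\lambda|\le\pi m/L$ we use $|\hat\mu|\le\min\{1,\pi/(L|\lambda|)\}$ and $f\le C|\lambda|^{1-2H}$. This period contributes at most $CL^{2H-2}$. On the period centered at $2\pi jm/L$, $j\ne0$, we have $f\le C(|j|m/L)^{-1-2H}$. Summing over $j$ gives the second term.
\end{proof}

\subsection{Bounds for the norm of a design}\label{ss:norm}

Put $[u]^2=\int_\R|\hat u(\lambda)|^2|\lambda|^{2H-1}d\lambda$. We use the usual duality between linear statistics and interpolating functions (cf.\ \cite{SY}). Let $u$ be a compactly supported Lipschitz function equal to $h$ on $D$. For a measure $\mu$ on $D$ we have $\mu(h)=(2\pi)^{-1}\int\hat u\,\overline{\hat\mu}\,d\lambda$. The Cauchy--Schwarz inequality gives
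\begin{equation}\label{eq:dual}
\|h\|_D^2\le\frac1{4\pi^2}\int_\R\frac{|\hat u|^2}f\,d\lambda\le C\bigl([u]^2+[u']^2\bigr).
\end{equation}
Below, functions on $[0,T]$ are extended continuously by constants to $\R$.

\begin{lemma}\label{l:crude}
Inequality \eqref{eq:crude} holds for every $H\in(0,1)$.
\end{lemma}

\begin{proof}
Let $m=|D|$ and $\|h\|_\infty+\|h'\|_\infty\le1$.

Suppose that $H<1/2$, and put $\delta=m^{H-1/2}\le1$. Let $u$ be any Lipschitz function with $|u|\le K$ and $|u'|\le K/\delta$ that vanishes outside a compact set of measure at most $2m\delta$. The Riesz potential formula and H\"older's inequality give
\begin{equation}\label{eq:block}
\begin{split}
[u]^2&=C\iint u(s)u(t)|s-t|^{-2H}\,ds\,dt\le CK^2(m\delta)^{2-2H}=CK^2m^\gamma,\\
[u']^2&\le C\|u\|_2^{1-2H}\|u'\|_2^{1+2H}\le CK^2m\delta^{-2H}=CK^2m^\gamma .
\end{split}
\end{equation}
It remains to apply \eqref{eq:dual} to $u=h\cdot(1-\dist(\cdot,D)/\delta)_+$, for which $K=1$.

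Suppose that $H\ge1/2$. Let $u$ equal $h$ on $D$ and be linear on the gaps of $D$ of length at most $2$. On the longer gaps and on the two unbounded ones, let $u$ pass linearly to zero within distance $1$ of $D$ and vanish elsewhere. Each of the functions $w=u$ and $w=u'$ is bounded by $1$, has $L^1$-norm at most $2m$, and has total variation at most $6m$. Hence
\[
\|w(\cdot+x)-w\|_2^2\le Cm\min\{|x|,1\}.
\]
For $H>1/2$ this gives $[w]^2=C\int_\R\|w(\cdot+x)-w\|_2^2|x|^{-2H}dx\le Cm$. For $H=1/2$ we have $[w]^2=2\pi\|w\|_2^2\le Cm$. Now use \eqref{eq:dual}.
\end{proof}

The last lemma rests on an inequality of Vyb\'iral \cite[Corollary~2 and formula~(7)]{Vybiral}: if a signed measure $\mu$ is carried by $N$ points and $s>0$, then
\begin{equation}\label{eq:vyb}
\mu(\R)^2\int_\R e^{-s\lambda^2}d\lambda\le N\int_\R|\hat\mu(\lambda)|^2e^{-s\lambda^2}d\lambda .
\end{equation}

\begin{lemma}\label{l:sharp}
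Let $H\ge1/2$ and $\eps>0$. For all finite $D\subset[0,T]$ and all Lipschitz $h$,
\[
\|h\|_D\le(1+\eps)\Bigl(\frac1v\sum_{t\in D}h(t)^2\Bigr)^{1/2}+C_\eps|D|^{1/2}\|h'\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$. Restrict the integral \eqref{eq:mix} to $s\le R$ and call the result $f_R$. This function is bounded and uniformly continuous, and $f_R\le f$. Choose $R$ so that $\int f_R\ge(1-\eta)v$, and put $V_R(\mu)=\int|\hat\mu|^2f_R$.

Take a smooth function $\chi$ supported in $[-1/2,1/2]$, with $0\le\chi\le1$ and $\int\chi\ge1-\eta$. For $\ell\ge1$ put $\chi_x(t)=\chi((t-x)/\ell)$, and let $N(x)$ be the number of points of $D$ within distance $\ell/2$ of $x$. Let $\mu$ be a signed measure on $D$ with $V(\mu)\le1$. Integrating \eqref{eq:vyb} in $s$ gives
\begin{equation}\label{eq:loc}
\mu(\chi_x)^2\le\frac{N(x)V_R(\chi_x\mu)}{(1-\eta)v}.
\end{equation}
By Plancherel's theorem,
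\[
\frac1\ell\int_\R V_R(\chi_x\mu)\,dx=\int_\R|\hat\mu|^2(f_R*\Phi_\ell)\,d\lambda,\qquad
\Phi_\ell(\lambda)=\frac\ell{2\pi}|\hat\chi(\ell\lambda)|^2,\qquad\int\Phi_\ell\le1 .
\]

We claim that $f_R*\Phi_\ell\le(1-\eta)^{-4}f$ for large $\ell$. For $|\lambda|\le1$ this follows from the uniform continuity of $f_R$ and the bound $f\ge f(1)$. For $|\lambda|>1$, the shifts of size at most $\eta|\lambda|$ contribute at most $f((1-\eta)\lambda)\le(1-\eta)^{-3}f(\lambda)$. The other shifts contribute $O((\ell|\lambda|)^{-3})$, because $\hat\chi$ decays rapidly, while $f(\lambda)\ge c|\lambda|^{-3}$. This proves the claim. Fix such an $\ell$.

Let $h_\ell=(\ell\int\chi)^{-1}\int h(x)\chi_x\,dx$. By \eqref{eq:loc}, the claim and the Cauchy--Schwarz inequality,
\begin{align*}
|\mu(h_\ell)|&\le\frac{(1-\eta)^{-7/2}}{\sqrt v}\Bigl(\frac1\ell\int_\R h(x)^2N(x)\,dx\Bigr)^{1/2}\\
&\le\frac{(1-\eta)^{-7/2}}{\sqrt v}\Bigl(\Bigl(\sum_{t\in D}h(t)^2\Bigr)^{1/2}+\ell|D|^{1/2}\|h'\|_\infty\Bigr).
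\end{align*}
Moreover, \eqref{eq:crude} gives $\|h-h_\ell\|_D\le C(\ell+2)|D|^{1/2}\|h'\|_\infty$. Choosing $\eta$ with $(1-\eta)^{-7/2}\le1+\eps$ completes the proof.
\end{proof}

\end{document}
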